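\documentclass[12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
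\newcommand{\be}{\mathbf{e}}
\newcommand{\ci}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\SO}{SO}

\begin{document}

\begin{frontmatter}

\title{Rational Rotation-Minimizing Motions with Exactly Uniform Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Apart from straight lines, no rational curve is parameterized by arc length. A closed rational curve, however, is parameterized over a circle, and its arc length may be proportional to the angle on that circle. We prove that every smooth arc in the plane or in space can be approximated, with any number of derivatives, by an arc of a closed rational curve that has this property and also a rational rotation-minimizing frame. Hermite data of the motion at finitely many nodes can be matched exactly, provided that the arc is not a line, circle or helix between two consecutive nodes. We then consider approximation over a full period. In space, every closed framing motion with positive rational speed is a limit of closed rational framing motions with the very same speed. In the plane this fails: for a closed rational curve of uniform speed, length $\ell$ and signed area $A$, the quotient $\ell^2/(4\pi A)$ is an integer. We also give explicit examples of degrees four and six.
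\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Three things are commonly wanted of a motion that guides a tool or a camera along a curve. It should be rational, its frame should not spin about the tangent, and it should run at constant speed. The first and the last of these wishes are in conflict. Farouki and Sakkalis proved that the only rational curves of constant speed, in the plane \cite{FS91} or in space \cite{FS07}, are straight lines.

The theory of \emph{Pythagorean hodograph} (PH) curves \cite{FS90} provides a substitute. The speed of such a curve is rational, and the curves whose arc length is rational too have been determined in \cite{SS24}. To travel at constant speed one must still invert the arc length function, in general numerically. A separate line of research concerns the PH curves whose rotation-minimizing frame \cite{Bishop} is rational. They are preserved by Möbius transformations \cite{BJW}, and the polynomial ones are characterized in \cite{FGGSS}. These results give no control of the speed.

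Our starting point is the paper \cite{SS25} of Schröcker and Šír on closed bounded rational framing motions. They parameterize PH curves over the unit circle, prescribe the rotational part of the motion, and decide by a convex hull condition whether a compatible speed exists. They measure speed with respect to the \emph{angle} on the circle, and for this notion the theorem of Farouki and Sakkalis does not exclude a constant. Constant speed in this sense gives what one wants from an arc length parameter: the point at arc length $s$ has the rational parameter $t=\tan(\omega s/2)$, where $\omega$ is a constant.

Special curves of this kind have occurred in other contexts. Closed curves whose coordinates are trigonometric polynomials in the arc length are the closed curves of finite type of B.-Y.~Chen, and the only planar ones are circles \cite{Chen}. Further examples are the closed bicycle transforms of multiply covered circles \cite{BLPT}. We are not aware of an approximation theorem for these curves, even without a condition on the frame.

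Our main result, Theorem~\ref{th:main}, says that \emph{all three wishes can be fulfilled exactly, arbitrarily close to any given arc}, in the plane as well as in space. The approximating motions are closed and bounded, and they can be made to interpolate Hermite data of any order. The given arc corresponds to a part of their period. For approximation over a full period we obtain two further results. In space, every positive rational speed can be prescribed for a closed framing motion (Theorem~\ref{th:closed}), which solves the problem of \cite{SS25} with the roles of speed and rotation exchanged. In the plane, the enclosed area is an obstruction (Theorem~\ref{th:area}).

The main tool is the bicycle transformation, a Darboux transformation of curves, together with its Bianchi permutability. Both are known \cite{TT,BLPT}. We show that its iterates, started at a circle and restricted to parameters that preserve rationality, come close to every arc. Related density phenomena in soliton theory are the approximation by reflectionless potentials \cite{Marchenko} and by closed finite gap curves \cite{Klein}. Those approximants are in general not periodic rational functions.

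Section~\ref{sec:preliminaries} fixes terminology and provides a general density principle. Section~\ref{sec:arcs} contains the proof of the main result, and Section~\ref{sec:period} treats approximation over a full period. Explicit curves are given in Section~\ref{sec:examples}.

\section{Rational Motions Over the Circle}
\label{sec:preliminaries}

\subsection{Speed and Frames}

\begin{definition}
Let $\omega>0$. A function of $s\in\R$ is \emph{$\omega$-rational} if it is a quotient of two real trigonometric polynomials in $\omega s$ whose denominator has no real zero. Vector and matrix functions are $\omega$-rational if their entries are.
\end{definition}

Equivalently, the function is a bounded real rational function of $t=\tan(\omega s/2)$, or a rational function of $z=e^{\ci\omega s}$ that is finite and real on $|z|=1$. Regular $\omega$-rational curves are therefore the regular bounded rational curves of \cite{SS25}, with $\omega s$ as the angle on the circle. A rational function of $z$ that is invariant under $z\mapsto e^{2\pi\ci/j}z$ is rational in $z^j$. Hence a non-constant $\omega$-rational curve is $(2\pi/\ell)$-rational for each of its periods $\ell>0$.

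Throughout, $n\in\{2,3\}$. A \emph{motion} is a smooth curve $(F,\br)$ in $\SO(n)\times\R^n$. We denote the columns of $F$ by $\bT,\bN_2,\dots,\bN_n$.

\begin{definition}
A motion is a \emph{framing motion with speed $L$} if $\br'=L\bT$ with $L>0$. A normal field $\bN\perp\bT$ is \emph{rotation-minimizing} if $\bN'$ is parallel to $\bT$, that is, if
\begin{equation}\label{eq:rm}
  \bN'=-\ip{\bN}{\bT'}\bT .
\end{equation}
A \emph{uniform Bishop motion} is a framing motion with speed $1$ for which $\bN_2,\dots,\bN_n$ are rotation-minimizing.
\end{definition}

Every regular curve carries a uniform Bishop motion once it is parameterized by arc length. If this motion is $\omega$-rational, then all its trajectories are closed rational curves in $t$. A step of length $h$ along $\br$ is then the fixed substitution $t\mapsto(t+c)/(1-ct)$ with $c=\tan(\omega h/2)$.

\begin{problem}\label{problem}
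Which uniform Bishop motions on a compact interval can be approximated by $\omega$-rational uniform Bishop motions, where $\omega$ may depend on the approximant?
\end{problem}

\subsection{A Density Principle}

We write $H^K$ for the Sobolev space of order $K$ on a compact interval or on the circle. For $K\ge1$ it is a Banach algebra in which functions without zeros are invertible, and it embeds continuously in $C^{K-1}$. Maps of class $H^K$ into a compact manifold form a Hilbert manifold.

We use a theorem of Stechkin \cite{Stechkin}: if $S$ is a non-empty closed subset of a Hilbert space, then the points that have a nearest point in $S$ are dense. The first assertion of the next lemma is a version of the infinite-dimensional Chow--Rashevskii theorem, cf.\ \cite{HL,Ledyaev}. The second assertion adds finitely many exact side conditions.

\begin{lemma}\label{lem:density}
Let $M$ be a connected metrizable Hilbert manifold and $\mathcal R\subset M$ a non-empty subset. Let $\mathcal F$ be a family of $C^1$ maps $\R\times M\to M$, $(\varepsilon,x)\mapsto\Phi^\varepsilon(x)$, with $\Phi^0=\mathrm{id}$. Assume the following.
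\begin{enumerate}
\item[(a)] For every $x\in M$, the velocities $\partial_\varepsilon\Phi^\varepsilon(x)|_{\varepsilon=0}$, $\Phi\in\mathcal F$, span a dense subspace of $T_xM$.
\item[(b)] For every $x\in\mathcal R$ and all $\Phi_1,\dots,\Phi_d\in\mathcal F$, the map
\[
  \Psi_x(\varepsilon_1,\dots,\varepsilon_d)=\Phi_1^{\varepsilon_1}\circ\dots\circ\Phi_d^{\varepsilon_d}(x)
\]
is, on each compact subset of $\R^d$, a uniform limit of continuous maps with values in $\mathcal R$.
\end{enumerate}
Then $\mathcal R$ is dense in $M$. Moreover, let $\Gamma$ be a $C^1$ map from a neighborhood of $x\in M$ to a finite-dimensional manifold, with surjective derivative at $x$. Then every neighborhood of $x$ contains a point $y\in\mathcal R$ with $\Gamma(y)=\Gamma(x)$.
\end{lemma}

\begin{proof}
Let $S$ be the closure of $\mathcal R$. Since $\Psi_x(\varepsilon)$ is jointly continuous in $x$ and $\varepsilon$, property (b) holds for all $x\in S$. In particular, $\Phi^\varepsilon(S)\subset S$.

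Suppose $S\ne M$. As $M$ is connected, $S$ has a boundary point. Choose a chart that maps this point to $0$ and whose image contains the closed ball of radius $3$. Let $S'$ be the part of $S$ in that ball. By Stechkin's theorem there is $y\notin S'$ with $\|y\|<1$ that has a nearest point $x\in S'$. From $0\in S'$ we get $\|x\|<2$. Each curve $\Phi^\varepsilon(x)$ therefore stays in $S'$ for small $|\varepsilon|$, so its velocity is orthogonal to $y-x\neq0$. This contradicts (a). Hence $S=M$.

For the second assertion, choose coordinates in which $\Gamma$ has values in $\R^d$ and $\Gamma(x)=0$. By (a) there are $\Phi_1,\dots,\Phi_d$ whose velocities at $x$ are mapped to a basis by $\dd\Gamma$. After a linear change of coordinates, $\Gamma(\Psi_x(\varepsilon))=\varepsilon+o(|\varepsilon|)$. For small $\varrho>0$, the map $\Psi_x$ sends the ball $|\varepsilon|\le\varrho$ into the given open neighborhood, and $|\Gamma(\Psi_x(\varepsilon))-\varepsilon|\le\varrho/2$ on this ball. Since (b) holds on $S=M$, there is a continuous map $\Psi$ from the ball to $\mathcal R$, with values in the same neighborhood, such that $|\Gamma(\Psi(\varepsilon))-\varepsilon|\le\varrho$. By Brouwer's theorem, $\varepsilon\mapsto\varepsilon-\Gamma(\Psi(\varepsilon))$ has a fixed point $\varepsilon^*$. Take $y=\Psi(\varepsilon^*)$.
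\end{proof}

\section{Uniform Bishop Motions Along Arcs}
\label{sec:arcs}

We will apply Lemma~\ref{lem:density} to the connected manifold
\[
  M=H^K(I,S^{n-1}),\qquad I=[0,\ell],\quad K\ge2,
\]
of unit tangent fields. We first construct the set $\mathcal R$ and then the family $\mathcal F$.

\subsection{Bicycle Transforms and Rationality}

For a vector $\bd\ne0$ define the orthogonal involution
\[
  \rho_\bd\,\mathbf x=2\frac{\ip{\mathbf x}{\bd}}{\ip\bd\bd}\bd-\mathbf x .
\]
Given a unit vector field $\bT$, a number $\mu>0$ and a unit vector $\ba$, let $\bv$ solve the \emph{bicycle equation}
\begin{equation}\label{eq:bike}
  \bv'=\mu\bigl(\bT-\ip\bT\bv\bv\bigr),\qquad \bv(0)=\ba .
\end{equation}
The solution is $\bv=\bZ/E$, where
\begin{equation}\label{eq:linear}
  E'=\mu\ip\bT\bZ,\qquad \bZ'=\mu E\,\bT,\qquad E(0)=1,\quad\bZ(0)=\ba .
\end{equation}
Indeed, $E^2-|\bZ|^2$ is constant and $(E,\bZ)$ never vanishes, so $E=|\bZ|>0$. In particular $|\bv|=1$. The \emph{bicycle transform} of $\bT$ is
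\[
  \widetilde\bT=D_{\mu,\ba}\bT\coloneqq\rho_\bv\bT .
\]

The map $(\mu,\ba,\bT)\mapsto D_{\mu,\ba}\bT\in M$ is smooth. To see this, write \eqref{eq:linear} as a Volterra integral equation in $H^K$. The integral operator is compact and depends polynomially on $(\mu,\bT)$. The identity minus this operator is injective and hence invertible. Thus $(E,\bZ)\in H^K$ depends smoothly on the data, and so does $\bv$.

\begin{lemma}\label{lem:transform}
Let $\br'=\bT$ and let $\bN$ be a rotation-minimizing normal field of $\bT$. Then:
\begin{enumerate}
\item The curve $\widetilde\br=\br-\frac2\mu\bv$ satisfies $\widetilde\br{}'=\widetilde\bT$.
\item The field $\rho_\bv\bN$ is a rotation-minimizing normal field of $\widetilde\bT$.
\item The field $-\bv$ solves the bicycle equation for $(\widetilde\bT,\mu)$. Hence $D_{\mu,-\ba}D_{\mu,\ba}\bT=\bT$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is immediate from \eqref{eq:bike}. The third follows because the components of $\bT$ and $\widetilde\bT$ orthogonal to $\bv$ are opposite. For the second we compute
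\[
  (\rho_\bv\bN)'=\rho_\bv\bN'+2\ip\bN{\bv'}\bv+2\ip\bN\bv\bv'
  =\rho_\bv\bN'-2\mu\ip\bN\bv\widetilde\bT .
\]
Both terms are parallel to $\widetilde\bT$.
\end{proof}

The next lemma is Bianchi permutability \cite{TT,BLPT}. We include a proof because we need the explicit formula.

\begin{lemma}\label{lem:bianchi}
Let $\lambda>0$, $\lambda\ne\mu$. If $\bu$ is a unit solution of the bicycle equation for $(\bT,\lambda)$, then
\[
  \widetilde\bu=\rho_\bd\bu,\qquad\bd=\lambda\bv-\mu\bu,
\]
is a unit solution for $(\widetilde\bT,\lambda)$. Every unit solution for $(\widetilde\bT,\lambda)$ arises in this way.
\end{lemma}

\begin{proof}
Note that $|\bd|\ge|\lambda-\mu|>0$. After substitution of $\bu'$ and $\bv'$, the claim $\widetilde\bu'=\lambda(\widetilde\bT-\ip{\widetilde\bT}{\widetilde\bu}\widetilde\bu)$ is a pointwise identity in $\bu,\bv,\bT$ that is linear in $\bT$. Let $\Pi$ be a two-dimensional subspace containing $\bu$ and $\bv$. It suffices to check the identity for $\bT\perp\Pi$ and for unit vectors $\bT\in\Pi$.

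If $\bT\perp\Pi$, then $\bu'=\lambda\bT$, $\bv'=\mu\bT$ and $\bd'=0$. Both sides equal $-\lambda\bT$.

If $\bT\in\Pi$, identify $\Pi$ with $\CC$. The bicycle equation reads $2\bv'=\mu(\bT-\bv^2/\bT)$, and $\widetilde\bT=\bv^2/\bT$. With $\xi=\bu/\bv$ and $\tau=\bT/\bv$ we have
\[
  2\xi'=\tau(\lambda-\mu\xi)-\tau^{-1}\xi(\lambda\xi-\mu),\qquad
  \widetilde\xi\coloneqq\frac{\widetilde\bu}{\bv}=\frac{\lambda-\mu\xi}{\lambda\xi-\mu}.
\]
The claim becomes $2\widetilde\xi'=\tau^{-1}(\lambda+\mu\widetilde\xi)-\tau\widetilde\xi(\lambda\widetilde\xi+\mu)$. Since
\[
  \lambda+\mu\widetilde\xi=\frac{(\lambda^2-\mu^2)\xi}{\lambda\xi-\mu},\qquad
  \lambda\widetilde\xi+\mu=\frac{\lambda^2-\mu^2}{\lambda\xi-\mu},
\]
both sides equal $2(\mu^2-\lambda^2)\xi'/(\lambda\xi-\mu)^2$.

Finally, $\xi\mapsto\widetilde\xi$ is a bijection of the unit circle in each two-dimensional subspace containing $\bv(0)$. Hence $\widetilde\bu(0)$ can be any unit vector.
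\end{proof}

Let $\A$ be the ring of functions that are $(1/q)$-rational for some positive integer $q$. An element of $\A$ without real zeros is invertible in $\A$. The set
\[
  \Lambda=\bigl\{\lambda\in(0,1): \sqrt{1-\lambda^2}\in\mathbb Q\bigr\}
\]
is dense in $(0,1)$.

\begin{definition}
Let $\bT\colon\R\to S^{n-1}$ be smooth. Its \emph{exceptional set} $\mathcal E(\bT)$ consists of those $\lambda\in\Lambda$ for which some unit solution of the bicycle equation for $(\bT,\lambda)$ has an entry outside $\A$. We call $\bT$ \emph{admissible} if $\mathcal E(\bT)$ is finite and if the antiderivatives and all rotation-minimizing normal fields of $\bT$ have their entries in $\A$.
\end{definition}

Every uniform Bishop motion with an admissible tangent field is $(1/q)$-rational for some $q$.

\begin{lemma}\label{lem:admissible}
The field $\bT=\cos s\,\be_1+\sin s\,\be_2$ is admissible. If $\bT$ is any admissible field and $\mu\in\Lambda\setminus\mathcal E(\bT)$, then $D_{\mu,\ba}\bT$ is admissible for every $\ba$, and
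\[
  \mathcal E(D_{\mu,\ba}\bT)\subset\mathcal E(\bT)\cup\{\mu\}.
\]
\end{lemma}

\begin{proof}
For the first field, the rotation-minimizing normal fields are spanned by $\bN=\bT'$ and, if $n=3$, by $\be_3$. An antiderivative is $-\bN$. In \eqref{eq:linear}, with parameter $\lambda\in\Lambda$, put $\alpha=\ip\bZ\bT$ and $\beta=\ip\bZ\bN$. The $\be_3$-component of $\bZ$ is constant, and
\begin{equation}\label{eq:circle}
  \alpha'=\lambda E+\beta,\qquad\beta'=-\alpha,\qquad E'=\lambda\alpha .
\end{equation}
Thus $\alpha''=-\nu^2\alpha$ with the positive rational number $\nu=\sqrt{1-\lambda^2}$. It follows that $\alpha$, $\beta$, $E$ are linear combinations of $1$, $\cos\nu s$, $\sin\nu s$. Since $E>0$, the entries of $\bZ/E$ lie in $\A$. So $\mathcal E(\bT)$ is empty.

In the second claim, $\bv$ has its entries in $\A$. Lemma~\ref{lem:transform} gives an antiderivative and a basis of rotation-minimizing normal fields of $D_{\mu,\ba}\bT$ with entries in $\A$. Lemma~\ref{lem:bianchi} gives the inclusion, because $\ip\bd\bd$ has no real zeros.
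\end{proof}

\subsection{Infinitesimal Transforms}

We apply a bicycle transform and then undo it with a slightly wrong initial value. For $\mu\in(0,1)$ and orthonormal vectors $\ba,\bb$ set
\begin{equation}\label{eq:Phi}
  \Phi^\varepsilon=D_{\mu,-\ba_\varepsilon}\circ D_{\mu,\ba},\qquad
  \ba_\varepsilon=\cos\varepsilon\,\ba+\sin\varepsilon\,\bb .
\end{equation}
By Lemma~\ref{lem:transform}, $\Phi^0=\mathrm{id}$. Let $\mathcal F$ be the family of all these maps. The last step of the following proof is the classical Phragmén--Lindelöf method for completeness theorems.

\begin{lemma}\label{lem:complete}
For every $\bT\in M$, the velocities of the maps \eqref{eq:Phi} span a dense subspace of $T_\bT M$.
\end{lemma}

\begin{proof}
\emph{Step 1: a linear system for the velocities.}
Write $\mathbf x\wedge\mathbf y=\mathbf x\mathbf y^\top-\mathbf y\mathbf x^\top$. We have $\Phi^\varepsilon(\bT)=\rho_{\bv_\varepsilon}\widetilde\bT$, where
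\[
  \bv_\varepsilon'=-\mu\bigl(\widetilde\bT-\ip{\widetilde\bT}{\bv_\varepsilon}\bv_\varepsilon\bigr),\qquad
  \bv_\varepsilon(0)=\ba_\varepsilon,\qquad\bv_0=\bv .
\]
Put $\bw=\partial_\varepsilon\bv_\varepsilon|_{\varepsilon=0}$ and $\Omega=\bw\wedge\bv$. We have $\ip{\widetilde\bT}\bv=\ip\bT\bv$ and, since $\bw\perp\bv$, also $\ip{\widetilde\bT}\bw=-\ip\bT\bw$. Differentiation gives
\[
  \partial_\varepsilon\Phi^\varepsilon(\bT)|_{\varepsilon=0}
  =2\bigl(\ip\bT\bv\bw-\ip\bT\bw\bv\bigr)=2\,\Omega\bT
\]
and, with the help of \eqref{eq:bike},
\begin{equation}\label{eq:adjoint}
  \bw'=\mu\,\Omega\bT,\qquad\Omega'=\mu\,\bw\wedge\bT .
\end{equation}
The initial value is $(\bb,\bb\wedge\ba)$. As $\ba$ may be replaced by $-\ba$, these values span $\R^n\oplus\mathfrak{so}(n)$. So the span of the velocities contains $\Omega\bT$ for \emph{every} solution $(\bw,\Omega)$ of \eqref{eq:adjoint} with $\Omega$ skew-symmetric and $\mu\in(0,1)$.

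\emph{Step 2: the moving frame.}
Choose orthonormal solutions $\bN_2,\dots,\bN_n\in H^K$ of \eqref{eq:rm} normal to $\bT$, and let $\kappa_i=\ip{\bT'}{\bN_i}\in H^{K-1}$. The map $x\mapsto\sum x_i\bN_i$ identifies $H^K(I,\R^{n-1})$ with $T_\bT M$. In the coordinates
\[
  x_i=\ip{\bN_i}{\Omega\bT},\quad y_i=\ip\bw{\bN_i},\quad c=\ip\bw\bT,\quad W_{ij}=\ip{\bN_i}{\Omega\bN_j},
\]
system \eqref{eq:adjoint} is equivalent to
\begin{equation}\label{eq:frame}
  x'=\mu y+W\kappa,\qquad y'=\mu x-c\kappa,\qquad c'=\ip\kappa y,\qquad W'=\kappa\wedge x .
\end{equation}
We only use solutions with $c(0)=0$ and $W(0)=0$. For $P=(x,y)$ define
\[
  \sigma P=(y,x),\qquad
  (VP)(s)=\Bigl(\Bigl(\int_0^s\kappa\wedge x\Bigr)\kappa(s),\ -\Bigl(\int_0^s\ip\kappa y\Bigr)\kappa(s)\Bigr).
\]
The operator $V$ is bounded on $H^{K-1}$, and \eqref{eq:frame} becomes the case $f=0$ of
\begin{equation}\label{eq:inhom}
  P'-\mu\sigma P-VP=f .
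\end{equation}
It suffices to show that the solutions with $f=0$ and $\mu\in(0,1)$ span a dense subspace of $H^K(I,\R^{2n-2})$. The lemma then follows by projection to $x$.

\emph{Step 3: completeness.}
We now allow complex $\mu$ and complex-valued functions. Fix $f\in H^{K-1}$ and an initial value $P(0)$. With $c$ and $W$ as auxiliary unknowns, \eqref{eq:inhom} is a linear system of differential equations whose coefficients lie in $H^{K-1}\subset C^0$ and are affine in $\mu$. It has a unique solution in $H^K$, which is an entire function of $\mu$. Gronwall's inequality bounds its supremum norm by $Ce^{C|\mu|}$. By the system itself, each further derivative costs a factor $C(1+|\mu|)$. After enlarging $C$ we get
\begin{equation}\label{eq:type}
  \|P\|_{H^K}\le Ce^{C|\mu|}.
\end{equation}

Let $g$ be a continuous linear functional on $H^K$ that vanishes on the homogeneous solutions for all $\mu\in(0,1)$. Extend it complex linearly. By the identity theorem it vanishes on the homogeneous solutions for all $\mu\in\CC$. Therefore
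\[
  G_f(\mu)\coloneqq g(P),\qquad P\in H^K\text{ any solution of \eqref{eq:inhom}},
\]
is well defined. The choice $P(0)=0$ and \eqref{eq:type} show that $G_f$ is entire and of exponential type.

On the four rays $\arg\mu\in\{\pm\pi/4,\pm3\pi/4\}$ we choose another solution. There, $|\ci\zeta\pm\mu|\ge c_0(|\zeta|+|\mu|)$ for all $\zeta\in\R$, with a constant $c_0>0$. The matrix $\sigma$ is symmetric with eigenvalues $\pm1$. Compose a bounded extension $H^{K-1}(I)\to H^{K-1}(\R)$, the Fourier multiplier $(\ci\zeta-\mu\sigma)^{-1}$, and restriction to $I$. This gives a right inverse $Q_\mu$ of $\dd/\dd s-\mu\sigma$ such that, for $|\mu|\ge1$,
\[
  \|Q_\mu\|_{H^{K-1}\to H^{K-1}}\le C/|\mu|,\qquad
  \|Q_\mu\|_{H^{K-1}\to H^{K}}\le C .
\]
For large $|\mu|$ the function
\[
  P_\mu=Q_\mu(1-VQ_\mu)^{-1}f
\]
is defined and solves \eqref{eq:inhom}. As $|\mu|\to\infty$ it stays bounded in $H^K$ and tends to $0$ in $H^{K-1}$. Hence it tends to $0$ weakly in $H^K$, and $G_f(\mu)\to0$ along all four rays.

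The rays bound sectors of opening $\pi/2$. By the Phragmén--Lindelöf principle, $G_f$ is bounded in each of them. By Liouville's theorem, $G_f=0$. Now let $P\in H^K$ be arbitrary and put $f=P'-VP\in H^{K-1}$. Then $g(P)=G_f(0)=0$. Thus $g=0$.
\end{proof}

\subsection{Approximation and Interpolation}

The answer to Problem~\ref{problem} is that there is no restriction at all.

\begin{theorem}\label{th:main}
Let $(F,\br)$ be a uniform Bishop motion in $\R^2$ or $\R^3$ on $I=[0,\ell]$, let $k\in\mathbb N$ and $\delta>0$. Then there are $\omega>0$ and an $\omega$-rational uniform Bishop motion $(\widehat F,\widehat\br)$ in the same space with
\[
  \|(\widehat F,\widehat\br)-(F,\br)\|_{C^k(I)}<\delta .
\]
Moreover, let $s_0<\dots<s_m$ be nodes in $I$ such that no piece $\br([s_{j-1},s_j])$ lies on a line or, for $n=3$, on a circle or a circular helix. Then $(\widehat F,\widehat\br)$ can be chosen to agree with $(F,\br)$ up to order $k$ at all nodes.
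\end{theorem}

\begin{proof}
The first assertion is the case of a single node in the second. Take $K=k+2$, let $\mathcal R\subset M$ consist of the restrictions of admissible fields to $I$, and let $\mathcal F$ be the family \eqref{eq:Phi}. The set $\mathcal R$ is non-empty by Lemma~\ref{lem:admissible}. Hypothesis (a) of Lemma~\ref{lem:density} is Lemma~\ref{lem:complete}.

To verify (b), let $\bT_0$ be admissible. The field $\Psi_{\bT_0}(\varepsilon)$ arises from $\bT_0$ by $2d$ bicycle transforms. Their parameters lie in $(0,1)$, and only their initial vectors depend on $\varepsilon$. Replace the $2d$ parameters by nearby, pairwise distinct elements of the dense set $\Lambda\setminus\mathcal E(\bT_0)$. By Lemma~\ref{lem:admissible}, the resulting field is admissible for every $\varepsilon$. By joint continuity of the transform, it depends continuously on $\varepsilon$ and approximates $\Psi_{\bT_0}$ uniformly on compact sets.

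Next we set up the side conditions. Let $\bT,\bN_2,\dots,\bN_n$ be the columns of $F$. For $\widehat\bT\in M$ near $\bT$, let $\Gamma(\widehat\bT)$ consist of the following data:
\begin{itemize}
\item the $k$-jets of the spherical curve $\widehat\bT$ at the nodes;
\item the integrals of $\widehat\bT$ over the intervals $[s_{j-1},s_j]$;
\item for $n=3$, the numbers $\tau_j=\ip{\widehat\bN(s_j)}{\bN_3(s_j)}$, $1\le j\le m$. Here $\widehat\bN$ is the rotation-minimizing normal field of $\widehat\bT$ whose value at $s_{j-1}$ is the normalized projection of $\bN_2(s_{j-1})$ to $\widehat\bT(s_{j-1})^\perp$.
\end{itemize}
The map $\Gamma$ is smooth. We claim that its derivative at $\bT$ is surjective. The jets can be varied arbitrarily. A variation $\bX\perp\bT$ with support in $(s_{j-1},s_j)$ changes only the $j$-th integral and $\tau_j$. So it suffices to show that such variations move these two quantities in all directions.

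The variation of the integral is $\int\bX$. For $n=2$ it attains all values unless $\bT$ is parallel to a fixed vector, that is, unless the piece is straight. For $n=3$, let $\mathbf Y$ be the variation of $\widehat\bN$. From \eqref{eq:rm} and $\ip{\mathbf Y}\bT=-\ip{\bN_2}\bX$ we get
\[
  \ip{\mathbf Y}{\bN_3}'=-\kappa_2\ip\bX{\bN_3}+\kappa_3\ip\bX{\bN_2}=-\ip{\bT\times\bT'}\bX .
\]
The variation of $\tau_j$ is therefore $-\int\ip{\bT\times\bT'}\bX$. If surjectivity fails, there is a non-zero pair $(\bc,\gamma)\in\R^3\times\R$ with
\[
  \bc-\ip\bc\bT\bT=\gamma\,\bT\times\bT'\quad\text{on }[s_{j-1},s_j].
\]
If $\gamma=0$, the piece is straight. Otherwise $\bT'=\gamma^{-1}\bc\times\bT$, so the piece lies on a line, a circle or a circular helix. These cases were excluded, and the claim follows.

Lemma~\ref{lem:density} now provides admissible fields $\widehat\bT$, arbitrarily close to $\bT$ in $H^K(I)$, with $\Gamma(\widehat\bT)=\Gamma(\bT)$. Let $(\widehat F,\widehat\br)$ be the uniform Bishop motion with tangent field $\widehat\bT$ that equals $(F,\br)$ at $s_0$. It is $(1/q)$-rational for some $q$. By \eqref{eq:rm} and $\widehat\br{}'=\widehat\bT$, it converges to $(F,\br)$ in $C^k(I)$ as $\widehat\bT\to\bT$. The integral conditions give $\widehat\br(s_j)=\br(s_j)$. For $\widehat\bT$ close to $\bT$, equality of the tangents and the conditions $\tau_j=0$ give $\widehat F(s_j)=F(s_j)$, by induction on $j$. The derivatives up to order $k$ at the nodes are determined by these values and by the jets of $\widehat\bT$, so they agree as well.
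\end{proof}

Polynomial PH curves can be closed with finite smoothness at one joint, see for instance \cite{FKM}. The same is possible with uniform speed and a rotation-minimizing frame.

\begin{corollary}\label{cor:joint}
Let $k\in\mathbb N$. Every $\ell$-periodic uniform Bishop motion in $\R^2$ or $\R^3$ is a $C^k$ limit of $\ell$-periodic uniform Bishop motions of class $C^k$, each of which coincides on $[0,\ell]$ with a single $\omega$-rational motion for some $\omega$.
\end{corollary}

\begin{proof}
A closed regular curve does not lie on a line or a helix. If it lies on a circle, the motion is rational already. Otherwise apply Theorem~\ref{th:main} with the nodes $0$ and $\ell$.
\end{proof}

\section{Approximation Over a Full Period}
\label{sec:period}

The motions in \cite{SS25} have no joint. We therefore ask for approximants whose period is that of the given closed motion. We normalize the period to $2\pi$, call the parameter $\theta$, and put $z=e^{\ci\theta}$. In this section, ``rational'' means $1$-rational.

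\subsection{Prescribed Speed in Space}

If the frame is allowed to twist, the speed can be prescribed freely. The proof extends the density of polynomial loops in a compact semisimple group \cite[Section~3.5]{PS} by side conditions. Some of them are imposed at complex parameter values, where they enforce the zero residue conditions familiar from \cite{SS24,SS25}.

\begin{theorem}\label{th:closed}
Let $L$ be a positive rational function on the circle, and let $(F,\br)$ be a $2\pi$-periodic framing motion in $\R^3$ with speed $L$. For every $k\in\mathbb N$, it is a $C^k$ limit of rational framing motions with the same speed $L$. These can be chosen to agree with $(F,\br)$ up to order $k$ at finitely many given nodes, provided that $\br$ is not straight between any two cyclically consecutive nodes. If $L$ is a trigonometric polynomial, the approximants can be taken to be trigonometric polynomials.
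\end{theorem}

\begin{proof}
We may assume that there is at least one node, since a closed regular curve is not straight.

\emph{Step 1: the residues.}
Let $\Sigma$ be the set of poles of $L$ in $0<|z|<1$. Choose an integer $m\ge1$ that is at least the order of each of them, and put
\[
  B(z)=z^e\prod_{a\in\Sigma}\Bigl(\frac{z-a}{1-\bar az}\Bigr)^m,\qquad e\in\{0,1\}.
\]
Let $F_0$ be the rotation about $\be_3$ through the angle $\arg B$. It is a rational loop in $\SO(3)$. We choose $e$ so that the loop $FF_0^{-1}$ is contractible. With $\be_\pm=\frac12(\be_1\pm\ci\be_2)$ we have $F_0\be_1=B\be_-+B^{-1}\be_+$.

We look for $\widehat F=UF_0$, where $U$ is a trigonometric polynomial loop in $\SO(3)$. The differential of the translational part must then be
\begin{equation}\label{eq:form}
  \varphi=\bigl(LB\,U\be_-+LB^{-1}U\be_+\bigr)\,\dd\theta,\qquad\dd\theta=\frac{\dd z}{\ci z}.
\end{equation}
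At $a\in\Sigma$ the first summand is holomorphic, and $LB^{-1}\dd\theta$ has a pole of some order $p_a\ge2$. There is a constant $c_a$ such that
\[
  \res_a\bigl(h_aLB^{-1}\dd\theta\bigr)=0\quad\text{for}\quad h_a=1+c_a(z-a)^{p_a-1}.
\]
Let $U_a$ be the holomorphic germ at $a$, with values in $\SO(3,\CC)$, that fixes $\be_3$ and maps $\be_\pm$ to $h_a^{\pm1}\be_\pm$. Suppose that
\begin{equation}\label{eq:conditions}
  U\equiv U_a\bmod(z-a)^{p_a}\quad(a\in\Sigma),\qquad\oint_{|z|=1}\varphi=0 .
\end{equation}
Then the residues of $\varphi$ vanish on $\Sigma$, and hence also at $0$. The form $\varphi$ is real on the circle, so by reflection its residues outside the disc vanish as well. Thus $\varphi$ has a rational antiderivative $\widehat\br$.

\emph{Step 2: density.}
Take $K=k+2$. Let $J$ be the product, over $a\in\Sigma$, of the groups of holomorphic germs at $a$ with values in $\SO(3,\CC)$, taken modulo $(z-a)^{p_a}$. This is a connected finite-dimensional Lie group. Let $M$ be the product of $J$ and the group of contractible $H^K$ loops in $\SO(3)$. It is a connected Hilbert Lie group. Let $\mathcal R$ be the subgroup of contractible trigonometric polynomial loops, each paired with its own jets on $\Sigma$.

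Let $\bX$ be a trigonometric polynomial field of unit vectors. By Rodrigues' formula, the rotation about $\bX(\theta)$ through a constant angle $\varepsilon$ is an element of $\mathcal R$. Let $\Phi^\varepsilon$ be left multiplication by this element. Hypothesis (b) of Lemma~\ref{lem:density} holds because $\mathcal R$ is a group.

The unit fields $\cos l\theta\,\be_i\pm\sin l\theta\,\be_j$, with $i\ne j$ and $l\ge0$, span all trigonometric polynomial vector fields. For hypothesis (a) we must therefore show that real trigonometric polynomials, paired with their jets, are dense in
\[
  H^K\times\prod_{a\in\Sigma}\CC[z]/(z-a)^{p_a}.
\]
All jets are attained. Indeed, choose a complex polynomial $f$ with the given jets at the points $a$ and zeros of order at least $p_a$ at the points $1/\bar a$, and take $f(z)+\overline{f(1/\bar z)}$. Moreover, $\prod_a\bigl((z-a)(z^{-1}-\bar a)\bigr)^{p_a}$ is positive on the circle and has zero jets. Its multiples by real trigonometric polynomials are thus dense in $H^K$ and have zero jets. This proves (a).

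\emph{Step 3: the side conditions.}
Let $x\in M$ consist of the loop $FF_0^{-1}$ and the jets of the germs $U_a$. Let $\Gamma$ record the $J$-component, the $k$-jets of the loop $U$ at the nodes, and the integrals of $L\,UF_0\be_1$ between cyclically consecutive nodes. In $M$, the first two kinds of data can be varied freely and independently. An infinitesimal rotation $\bX$ supported between two consecutive nodes changes only the corresponding integral, by $\int L\,\bX\times\bT$. This attains every value unless $\bT\times\bc=0$ on the interval for some $\bc\ne0$, which was excluded. So $\dd\Gamma$ is surjective at $x$.

Lemma~\ref{lem:density} gives trigonometric polynomial loops $U$, arbitrarily close to $FF_0^{-1}$, with the same value of $\Gamma$ as $x$. They satisfy \eqref{eq:conditions} because $\br$ is closed. We fix the constant of integration at one node and obtain the required motions $(UF_0,\widehat\br)$. If $L$ is a trigonometric polynomial, then $\Sigma$ is empty and the only poles are $0$ and $\infty$.
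\end{proof}

After scaling, any smooth closed regular space curve can be parameterized with any given positive speed $L$, and it has a periodic frame. So every positive rational function is the speed of closed rational framing motions along curves of essentially arbitrary shape. The case $L=1$ strengthens the fact that every knot is a Fourier knot \cite{Kauffman,Lamm}.

\begin{corollary}
Trigonometric polynomial curves of unit speed are $C^k$-dense among smooth $2\pi$-periodic space curves of unit speed. In particular, every tame knot type contains a closed curve of finite type.
\end{corollary}

\subsection{An Obstruction in the Plane}

Like the argument of \cite{FS91}, the next proof is a residue computation.

\begin{theorem}\label{th:area}
Let $\br$ be an $\omega$-rational plane curve of unit speed, let $\ell>0$ be a period of $\br$, and let $A$ be the signed area enclosed by $\br|_{[0,\ell]}$. Then $A\neq0$ and
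\[
  \frac{\ell^2}{4\pi A}\in\mathbb Z .
\]
\end{theorem}

\begin{proof}
After scaling, $\ell=2\pi$ and $\br$ is rational in $z=e^{\ci\theta}$. Write $\br=(x,y)$ and consider the rational functions $X=x+\ci y$ and $Y=x-\ci y$ of $z$. Unit speed means that
\[
  \dd X=T\,\frac{\dd z}{\ci z},\qquad\dd Y=\frac1T\,\frac{\dd z}{\ci z}
\]
for a rational function $T$ of modulus $1$ on the circle. We have
\[
  A=\frac1{2\ci}\oint Y\,\dd X=\pi\sum_{|a|<1}\res_a(Y\,\dd X),\qquad
  \res_a(Y\,\dd X)=-\res_a(X\,\dd Y).
\]

Let $0<|a|<1$ and let $j$ be the order of $T$ at $a$. If $j\ge0$, then $\dd X$ vanishes to order $j$, while $Y$ has a pole of order at most $j$. So $Y\,\dd X$ is holomorphic at $a$. If $j<0$, the same holds for $X\,\dd Y$. In both cases $a$ does not contribute.

At the origin write $T=cz^m+\cdots$ with $c\ne0$. Since $\dd X$ has no residue, $m\ne0$. If $m>0$, then $Y=z^{-m}/(-\ci mc)+\cdots$, and $Y\,\dd X$ has a simple pole with residue $1/m$. If $m<0$, then $X=cz^m/(\ci m)+\cdots$, and $X\,\dd Y$ has a simple pole with residue $-1/m$. Either way, $A=\pi/m$ and $\ell^2/(4\pi A)=m$.
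\end{proof}

\begin{remark}
Every non-zero integer occurs, as multiply covered circles show. Length and area are continuous in the $C^1$ topology. Hence a closed plane curve can be a $C^1$ limit, over a full period, of rational plane curves of constant speed only if $4\pi A/\ell^2$ is zero or the reciprocal of an integer. This excludes, for example, every ellipse of small positive eccentricity. So Theorem~\ref{th:closed} is false in the plane. For the same reason, the planar case of Corollary~\ref{cor:joint} is sharp: the joint can have any finite order of smoothness, but in general it cannot be removed.
\end{remark}

\section{Examples}
\label{sec:examples}

The first example carries out one step of the construction in Lemma~\ref{lem:admissible}.

\begin{example}
Let $\bT=(\cos s,\sin s,0)$, $\bN=\bT'$ and $\br=-\bN$. For $\mu\in\Lambda$, $\nu=\sqrt{1-\mu^2}$ and $0\le a\le1$, system \eqref{eq:circle} yields the solution
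\[
  \bv=\frac{a\nu\sin\nu s\;\bT+(a\cos\nu s-\mu)\,\bN+\nu\sqrt{1-a^2}\;\be_3}{1-a\mu\cos\nu s}
\]
of the bicycle equation. With $\mu=a=\sqrt3/2$ and $\nu=1/2$ we obtain
\[
  \widetilde\br(s)=-\frac{4\sin\frac s2\;\bT+\bigl(5\cos\frac s2-4\bigr)\bN+\frac4{\sqrt3}\,\be_3}{4-3\cos\frac s2}.
\]
This is a closed rational sextic in $t=\tan(s/4)$. Its arc length is exactly $s$, and $(\rho_\bv\bT,\rho_\bv\bN,\rho_\bv\be_3)$ is a rational rotation-minimizing frame. The curve lies on the sphere $|\mathbf x|^2+\frac4{\sqrt3}x_3=1$. It is not a circle, since its third coordinate is not a trigonometric polynomial, so it is not planar. By Lemma~\ref{lem:bianchi}, further transforms with new parameters in $\Lambda$ need only rational operations on solutions of \eqref{eq:circle}.
\end{example}

Schröcker and Šír ask for the minimal degree of a curve with a closed bounded rational framing motion \cite{SS25}. A real rational curve of odd degree is unbounded, and conics are planar. So a non-planar example has degree at least four. This degree is attained, even with constant speed.

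\begin{example}
Let $0<b<1$ and $e=\sqrt{1-b^2}$. Define the angle $\psi(\theta)$ by
\[
  \cos\psi=\frac{\cos\theta-e}{1-e\cos\theta},\qquad
  \sin\psi=\frac{b\sin\theta}{1-e\cos\theta},\qquad\text{so that}\quad
  \psi'=\frac b{1-e\cos\theta}.
\]
The curve
\[
  \br(\theta)=\bigl((1+b^2)\cos\theta-2b^2\cos\psi,\ \ 2b\sin\theta-2b^2\sin\psi,\ \ (1-b^2)\sin\theta\bigr)
\]
is a closed rational quartic. Its first coordinate is even and non-constant, and the other two are odd and linearly independent. Hence it is not planar. Finally,
\begin{align*}
  |\br'|^2&=(1+b^2)^2+4b^4\psi'^2-4b^2\psi'\bigl((1+b^2)\sin\theta\sin\psi+2b\cos\theta\cos\psi\bigr)\\
  &=(1+b^2)^2+4b^4\,\frac{b^2-(1+b^2)\sin^2\theta-2\cos\theta\,(\cos\theta-e)}{(1-e\cos\theta)^2}\\
  &=(1+b^2)^2-4b^4>0 .
\end{align*}
Thus $\br$ is a regular PH curve of constant speed, and it has a rational framing motion by \cite{SS25}.
\end{example}

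\section{Conclusion}
\label{sec:conclusion}

Once speed is measured over the circle, rationality, uniform speed and a rotation-minimizing frame are compatible, and motions with all three properties come arbitrarily close to any planar or spatial arc (Theorem~\ref{th:main}). Over a full period, every positive rational speed can be prescribed in space (Theorem~\ref{th:closed}), while uniform speed restricts the area in the plane (Theorem~\ref{th:area}).

Our density proofs are not constructive. In Theorem~\ref{th:main} they bound neither the degree nor the period $2\pi/\omega$. The proof does identify an explicit search space, namely the parameters and initial vectors of a sequence of bicycle transforms of a circle. Estimates for the number of transforms and an algorithm for choosing them would be needed for practical use.

Two questions about full periods remain open. Is the area the only obstruction in the plane? And can the joint in Corollary~\ref{cor:joint} be removed in space, so that uniform speed and a rotation-minimizing frame are achieved by one rational motion of the given period?

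\begin{thebibliography}{99}

\bibitem{FS91} R.~T. Farouki, T.~Sakkalis, Real rational curves are not `unit speed', Comput. Aided Geom. Design 8 (1991) 151--157.

\bibitem{FS07} R.~T. Farouki, T.~Sakkalis, Rational space curves are not ``unit speed'', Comput. Aided Geom. Design 24 (2007) 238--240.

\bibitem{FS90} R.~T. Farouki, T.~Sakkalis, Pythagorean hodographs, IBM J. Res. Develop. 34 (1990) 736--752.

\bibitem{SS24} H.-P. Schröcker, Z.~Šír, Three paths to rational curves with rational arc length, arXiv:2310.08047.

\bibitem{Bishop} R.~L. Bishop, There is more than one way to frame a curve, Amer. Math. Monthly 82 (1975) 246--251.

\bibitem{BJW} M.~Bartoň, B.~Jüttler, W.~Wang, Construction of rational curves with rational rotation-minimizing frames via Möbius transformations, in: Mathematical Methods for Curves and Surfaces, Springer, 2010, pp. 15--25.

\bibitem{FGGSS} R.~T. Farouki, G.~Gentili, C.~Giannelli, A.~Sestini, C.~Stoppato, A comprehensive characterization of the set of polynomial curves with rational rotation-minimizing frames, arXiv:1604.07008.

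\bibitem{SS25} H.-P. Schröcker, Z.~Šír, Closed bounded rational framing motions, arXiv:2505.18199.

\bibitem{Chen} B.-Y. Chen, Some open problems and conjectures on submanifolds of finite type: recent development, arXiv:1401.3793.

\bibitem{BLPT} G.~Bor, M.~Levi, R.~Perline, S.~Tabachnikov, Tire tracks and integrable curve evolution, Int. Math. Res. Not. (2020) 2698--2768.

\bibitem{TT} S.~Tabachnikov, E.~Tsukerman, On the discrete bicycle transformation, Publ. Mat. Urug. 14 (2013).

\bibitem{Marchenko} V.~A. Marchenko, The Cauchy problem for the KdV equation with non-decreasing initial data, in: What Is Integrability?, Springer, 1991, pp. 273--318.

\bibitem{Klein} S.~Klein, On closed finite gap curves in spaceforms II, J. Integrable Syst. 5 (2020).

\bibitem{Stechkin} S.~B. Stechkin, Approximation properties of sets in normed linear spaces, Rev. Math. Pures Appl. 8 (1963) 5--18.

\bibitem{HL} E.~Heintze, X.~Liu, Homogeneity of infinite dimensional isoparametric submanifolds, Ann. of Math. 149 (1999) 149--181.

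\bibitem{Ledyaev} Yu.~S. Ledyaev, On an infinite-dimensional variant of the Rashevski--Chow theorem, Dokl. Akad. Nauk 398 (2004) 735--737.

\bibitem{FKM} R.~T. Farouki, S.~H. Kim, H.~P. Moon, Construction of periodic adapted orthonormal frames on closed space curves, Comput. Aided Geom. Design 76 (2020).

\bibitem{PS} A.~Pressley, G.~Segal, Loop Groups, Oxford University Press, 1986.

\bibitem{Kauffman} L.~H. Kauffman, Fourier knots, arXiv:q-alg/9711013.

\bibitem{Lamm} C.~Lamm, Fourier knots, arXiv:1210.4543.

\end{thebibliography}

\end{document}
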